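# Plant-Independent Switching Signals for Minimum Controllability of Switched Linear Continuous-Time Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Structural design selects the actuators of a switched linear system without knowing its parameters, but leaves open how the system should switch. This paper shows that one short switching signal, chosen from the numbers of states and modes alone, serves all plants at once. For $m\ge2$ modes and $n\ge6$, we prove that the least number of switchings of a signal along which *every* controllable system with at most $n$ states is controllable is $\Theta(m^2n^2)$. Cycling through the modes with almost any dwell times attains this order. We also construct an explicit clocked signal, whose dwell times are inverses modulo a prime, with $O(m^2n^3)$ switchings and $O(m^4n^6)$ clock ticks. It works for every controllable system with at most $n$ states if the clock is fast enough relative to the norms of the state matrices. The threshold depends only on $n$ and $m$, but we do not compute it. At any clock period, the signal works for almost every realization of every structurally controllable pattern with at most $n$ states. Hence, prescribing it costs no additional actuators in the structural minimum controllability problem.

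## I. Introduction

A switched linear system can be controllable even though none of its modes is. Sun, Ge and Lee [2] characterized controllability by a rank condition, and Liu, Lin and Chen [3] gave its structural counterpart, in which only the zero patterns of the matrices are known. Building on the latter, Pequito and Pappas [1] determined the sparsest input matrices that ensure structural controllability, and showed that switching can save actuators. Their design does not use the numerical parameters. However, it only guarantees that *some* switching signal is suitable. Even a periodic signal that visits all modes may fail for all parameter values (see Section V).

The design of the signal has mostly been studied for a known plant. One signal then suffices for all state transfers [2], [4], and its number of switchings can be bounded [5]. The tight bound over all numbers of modes is $n(n+1)/2-1$; see the account by Mason and Girard [6], who prove the analogous bound in discrete time for invertible modes. These signals are computed from the system matrices, which are precisely the data that structural design assumes to be unavailable. We therefore ask how much switching is needed when the signal must be fixed before the plant is known.

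Inputs that serve a whole family of systems go back to Sussmann [7]. Petreczky and Bako [8] gave such inputs for the identification of discrete-time switched systems. Theirs run through all mode sequences up to a given length, and so are exponentially long. Sontag [9] showed that $2r+1$ generic experiments identify $r$ parameters, and Heintz and Schnorr [10] used a similar dimension count for polynomial identity testing. We use this count as well. Since one experiment may require $n$ passes through the modes, counting experiments would lose a factor of $n$. Our new ingredient is an estimate that extracts one constraint from every two passes.

Our clocked construction is closest to the explicit matrix hitting sets for noncommutative algebraic branching programs of Bhardwaj et al. [11] and Lu [12], which are based on derivations and iterated integrals. We borrow the strategy of bounding the degree of a Wronskian, as well as the use of residues to prove independence [13]. Those works produce matrices to be substituted into a polynomial, rather than signals with few switchings and integer dwell times. To obtain such signals, we replace the differential equation by a difference equation in positive characteristic.

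This paper makes three contributions. (*i*) We determine, up to an absolute constant factor, the number of switchings needed to serve all controllable plants: it is $\Theta(m^2n^2)$ for $m\ge2$ and $n\ge6$. (*ii*) We give two explicit signals that serve all controllable plants whose state matrices are small enough on the time scale of the signal. One has the optimal order of switchings, and the other is clocked and has polynomial length. (*iii*) We show that prescribing either signal, on any time scale, leaves the solutions of the structural minimum controllability problem unchanged.

Section II states the problems, and Section III collects the tools. Section IV contains the main results and their proofs. Section V gives an example, and Section VI lists the questions that remain open.

## II. Problem Statement

Consider the system

$$\dot x(t)=A_{\sigma(t)}x(t)+B_{\sigma(t)}u(t),\qquad x(t)\in\mathbb R^d, \tag{1}$$

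with modes in $\mathbb M=\{1,\dots,m\}$, where $m\ge2$, and any number of inputs. A switching signal is a list of *slots*

$$\sigma=((i_1,t_1),\dots,(i_N,t_N)),$$

meaning that mode $i_j$ is held for the dwell time $t_j>0$. Once adjacent slots with equal modes are merged, the number of switchings is $N-1$. The signal is *round-robin* if $i_j\equiv j \pmod m$, and *clocked* if all $t_j$ are integers. For a clock period $h>0$, we write $h\sigma$ for the signal with dwell times $ht_j$.

System (1) is *controllable along* $\sigma$ if, with $\sigma$ fixed, the input can steer any initial state to any final state. It is *controllable* if such transfers are possible when $\sigma$ can also be chosen.

**Definition 1.** A signal $\sigma$ is *$n$-universal* if every controllable system (1) with $d\le n$ is controllable along $\sigma$. It is *locally $n$-universal* if there is $\varepsilon>0$ such that this holds for all those systems with $\max_i\|A_i\|<\varepsilon$. ◇

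Thus, if $\sigma$ is locally $n$-universal, then $h\sigma$ serves every controllable plant with $d\le n$ and $h\max_i\|A_i\|<\varepsilon$. In both notions the input $u$ may depend on the plant, but the signal may not.

A zero pattern $\{\bar A_i,\bar B_i\}_{i=1}^m$ is *structurally controllable* if it has a controllable realization. The structural minimum controllability problem of [1] is the following.

$\mathcal P_1$ Given $\{\bar A_i\}_{i=1}^m$, minimize the total number of nonzero entries of $\{\bar B_i\}_{i=1}^m$ subject to structural controllability.

To implement a solution of $\mathcal P_1$ one also needs a signal, which leads to two further problems.

$\mathcal Q_1$ Determine the least number $N(n,m)$ of slots of an $n$-universal signal.

$\mathcal Q_2$ Construct, from $n$ and $m$ alone, a clocked signal of polynomial length along which every solution of $\mathcal P_1$ with at most $n$ states is controllable for almost all parameter values.

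## III. Preliminaries and Terminology

For a word $w=w_1\cdots w_k$ over $\mathbb M$, let $|w|=k$ and $A_w=A_{w_1}\cdots A_{w_k}$. The empty word gives the identity. A column $b$ is *cyclic* if the vectors $A_wb$ span the state space. Mode indices are read modulo $m$.

**Theorem 1** ([2]). *System (1) is controllable if and only if the columns of the matrices $A_wB_i$, over all words $w$ and modes $i$, span $\mathbb R^d$.* ◇

Given $\sigma$, let

$$\Phi_j=e^{t_NA_{i_N}}\cdots e^{t_{j+1}A_{i_{j+1}}},\qquad \Phi_N=I,$$

be the transition matrix from the end of slot $j$ to the end of the signal. By variation of constants, (1) is controllable along $\sigma$ if and only if the subspace

$$\mathcal R(\sigma)=\sum_{j=1}^N\Phi_j\operatorname{im}[B_{i_j},A_{i_j}B_{i_j},\dots,A_{i_j}^{d-1}B_{i_j}] \tag{2}$$

equals $\mathbb R^d$.

The *rank* of a function $f$ from words to a field is the rank of its Hankel matrix $(f(uv))_{u,v}$. We use two classical results, both valid over any field.

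**Lemma 1** (Minimal realization [14]). *A function $f(w)=yA_wb$ given by $d\times d$ matrices, a row $y$ and a column $b$ has rank at most $d$. Conversely, a function of finite rank $d\ge1$ has such a representation in dimension $d$, in which the columns $A_wb$ and the rows $yA_w$ both span.* ◇

**Lemma 2** (Levitzki [15]). *If $A_w$ is nilpotent for every nonempty word $w$, then the $A_i$ are strictly upper triangular in a common basis.* ◇

In particular, if $f(w)=0$ for all $|w|\ge\ell$, then a minimal realization of $f$ has $A_w=0$ for all $|w|\ge\ell$. Its matrices can therefore be taken strictly upper triangular.

**Definition 2.** An *$n$-witness* for $\sigma$ consists of a mode $i$, real matrices $A_1,\dots,A_m$ of size $d\le n$, a row $y$ and a column $b$ such that

(a) $y\Phi_jb=0$ for every slot $j$ with $i_j=i$;

(b) $yA_wb\ne0$ for some word $w$.

The witness is *nilpotent* if the matrices are strictly upper triangular in a common basis. ◇

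**Lemma 3.** *If a controllable system with $d\le n$ is not controllable along $\sigma$, then its state matrices are part of an $n$-witness for $\sigma$.* ◇

**Proof:** Choose $y\ne0$ annihilating $\mathcal R(\sigma)$. By Theorem 1, some column $b$ of some $B_i$ satisfies (b). Condition (a) follows from (2). ∎

## IV. Main Results

We proceed in three steps. First, we solve $\mathcal Q_1$ up to a constant factor (Theorems 2 and 3). Second, we show that local universality can be certified on nilpotent systems (Lemma 5), which yields an explicit signal with the optimal order of switchings. Third, we solve $\mathcal Q_2$ by reducing nilpotent systems modulo a prime (Algorithm 1, Theorem 4 and Corollary 3).

We begin with the lower bound. It applies to any order of the modes and any dwell times.

**Theorem 2.** *Let $n\ge6$, $\ell=\lfloor n/2\rfloor$ and $q=(m-1)\binom{\ell-1}{2}$. In a locally $n$-universal signal, and hence in an $n$-universal one, every mode occupies at least $q+1$ slots.* ◇

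**Proof:** Suppose that mode $i$ occupies at most $q$ slots. Let $\mathcal F$ be the set of complex-valued functions $f$ on words such that

- $f$ has rank at most $\ell$;
- $f(w)=0$ whenever $|w|\ge\ell$;
- $f(wi)=0$ for all $w$.

This is a Zariski-closed cone in a finite-dimensional vector space.

We claim that $\dim\mathcal F\ge q+1$. Fix a mode $k\ne i$, and let $A_k$ be the $\ell\times\ell$ matrix with ones on the superdiagonal and zeros elsewhere. For $s\ne k$, let $A_s$ be any strictly upper triangular matrix with zero last column. For $c\ne0$, the function $f(w)=c\,e_1^\top A_we_\ell$ belongs to $\mathcal F$. Writing $k^a$ for the letter $k$ repeated $a$ times, we have

$$f(k^{\ell-1})=c,\qquad f(k^{\alpha-1}\,s\,k^{\ell-\beta})=c\,[A_s]_{\alpha\beta}.$$

Hence $f$ determines all $q+1$ free parameters, which proves the claim.

Expanding the exponentials gives $\Phi_j=\sum_w\varphi_j(w)A_w$, with real coefficients that depend only on $\sigma$. Consider the equations

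$$\sum_w\varphi_j(w)f(w)=0\qquad\text{for all $j$ with } i_j=i. \tag{3}$$

These are at most $q$ homogeneous linear equations. By the projective dimension theorem, they have a nonzero solution $f\in\mathcal F$. Replace $f$ by its real or imaginary part, whichever is nonzero. This preserves all the linear conditions, and the rank is now at most $2\ell\le n$.

Let $(A_1,\dots,A_m,y,b)$ now denote a minimal real realization of $f$. Since $yA_wA_ib=f(wi)=0$ for all $w$, we have $A_ib=0$. Set $B_i=b$ and $B_s=0$ for $s\ne i$. This system is controllable because $b$ is cyclic. On the other hand, $\mathcal R(\sigma)$ is spanned by the vectors $\Phi_jb$ with $i_j=i$, and $y\ne0$ annihilates them by (3). So the system is not controllable along $\sigma$.

Finally, the $A_s$ can be taken strictly upper triangular, and a diagonal change of coordinates makes their norms arbitrarily small. Thus $\sigma$ is not locally $n$-universal. ∎

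For the upper bound, we estimate how many constraints a fixed witness imposes on the dwell times. Fix a mode $i$ and, for $\theta\in\mathbb R^m$, let

$$M(\theta)=e^{\theta^{(1)}A_i}\,e^{\theta^{(2)}A_{i-1}}\cdots e^{\theta^{(m)}A_{i-m+1}}$$

be the transition matrix of one round. Given a row $y_0$ and $\theta_1,\dots,\theta_T\in\mathbb R^m$, define

$$y_k=y_{k-1}M(\theta_k),\qquad k=1,\dots,T. \tag{4}$$

An individual equation $y_kb=0$ may impose no new constraint. We show that each such free round increases the dimension of the set of possible values of $y_k$, and that this dimension can decrease only at the price of constraints.

**Lemma 4.** *Fix $A_1,\dots,A_m,y_0,b$ of dimension at most $n$, with $y_0A_wb\ne0$ for some $w$. Let $P\subset\mathbb R^{mT}$ be a nonempty smooth submanifold on which $y_kb=0$ for $k=0,\dots,T$. Then*

$$\dim P\le mT-\frac{T-n}{2}.$$ ◇

**Proof:** After passing to an open subset of $P$, we may assume that each map $y_k$ has constant rank $d_k$ on $P$, and that each map $(y_{k-1},\theta_k)$ has constant rank. Write the latter rank as $d_{k-1}+m-c_k$, where $c_k\ge0$.

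*Step 1: $\dim P\le mT-\sum_kc_k$.* At a point of $P$, let $K_k$ be the space of tangent vectors annihilated by $d\theta_1,\dots,d\theta_k$. Then $K_0$ is the whole tangent space and $K_T=0$. Since $y_{k-1}$ depends only on $\theta_1,\dots,\theta_{k-1}$, we have $K_{k-1}\subset\ker dy_{k-1}$. Therefore

$$\dim K_{k-1}-\dim K_k\le\dim d\theta_k(\ker dy_{k-1})=m-c_k .$$

Summing over $k$ gives the inequality.

*Step 2: $d_k\ge d_{k-1}-c_k$.* The map $(\eta,\theta)\mapsto(\eta M(\theta),\theta)$ is a diffeomorphism. Hence $(y_k,\theta_k)$ also has rank $d_{k-1}+m-c_k$. This rank is at most $d_k+m$.

*Step 3: if $c_k=0$, then $d_k>d_{k-1}$.* Suppose that $c_k=0$ and $d_k\le d_{k-1}$. By the constant rank theorem, $y_{k-1}$ maps a small open subset of $P$ onto a submanifold of dimension $d_{k-1}$. Since $c_k=0$, the map $(y_{k-1},\theta_k)$ is a submersion into the product of this submanifold with $\mathbb R^m$. Its image thus contains a product $Y\times U$, where $Y$ is a nonempty open part of the submanifold and $U\subset\mathbb R^m$ is nonempty and open.

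At a point lying over $(\eta,\theta)\in Y\times U$, the image of $dy_k$ is

$$(T_\eta Y)M(\theta)+\operatorname{span}\{\eta\,\partial_sM(\theta):1\le s\le m\}.$$

The first summand already has dimension $d_{k-1}\ge d_k$. It follows that

$$\eta\,\partial_sM(\theta)\,M(\theta)^{-1}\in T_\eta Y\subset S,\qquad\text{where } S=\operatorname{span}Y.$$

By linearity, $S\,\partial_sM(\theta)M(\theta)^{-1}\subset S$ for all $\theta\in U$. By analyticity, the same holds for all $\theta\in\mathbb R^m$. Taking $\theta=0$ shows that $S$ is invariant under every $A_s$, and hence under every $M(\theta)^{-1}$. As $S$ contains a value of $y_{k-1}$, it contains $y_0$, and so it contains all rows $y_0A_w$. But $Sb=0$, which contradicts the hypothesis.

Steps 2 and 3 give $d_k-d_{k-1}+2c_k\ge1$ for every $k$. Since $d_0=0$ and $d_T\le n$, summation yields $2\sum_kc_k\ge T-n$. Step 1 completes the proof. ∎

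**Theorem 3.** *Let $n\ge1$ and $N=m(2mn^2+5n+2)$. For Lebesgue-almost every $(t_1,\dots,t_N)\in(0,\infty)^N$, the round-robin signal with these dwell times has no $n$-witness. In particular, it is $n$-universal.* ◇

**Proof:** Put $r=mn^2+2n$ and $T=2r+n+1$, so that $N=m(T+1)$. It suffices to consider witnesses with a fixed mode $i$ and a fixed dimension $d\le n$.

Given such a witness, set $y_k=y\Phi_{i+(T-k)m}$ for $k=0,\dots,T$. These rows satisfy (4), where $\theta=(\theta_1,\dots,\theta_T)$ lists the dwell times of slots $i+1,\dots,i+Tm$ in reverse order. Condition (a) gives $y_kb=0$ for all $k$. Moreover, $y=y_0\Phi_{i+Tm}^{-1}$, and $\Phi_{i+Tm}^{-1}$ is a linear combination of the $A_w$. So condition (b) gives $y_0A_wb\ne0$ for some $w$.

Let $\Lambda$ be the set of tuples $\lambda=(A_1,\dots,A_m,y_0,b)$ with this last property. It is open in a Euclidean space of dimension at most $r$. Define

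$$Z=\{(\lambda,\theta)\in\Lambda\times\mathbb R^{mT}: y_kb=0\text{ for }k=0,\dots,T\}.$$

We must show that the projection of $Z$ to $\mathbb R^{mT}$ is a null set.

Being a real analytic set, $Z$ is a countable union of connected analytic submanifolds [16]. Let $Z'$ be one of them. Near a point where the projection $Z'\to\Lambda$ has maximal rank, its fiber is a submanifold of dimension at least $\dim Z'-r$. Lemma 4 applies to this fiber, and gives

$$\dim Z'\le r+mT-\frac{T-n}{2}<mT .$$

The projection of each $Z'$ to $\mathbb R^{mT}$ is therefore null. Hence almost every signal has no $n$-witness, and it is $n$-universal by Lemma 3. ∎

The exceptional set in Theorem 3 does not depend on the plant, and no restriction is placed on the norms or spectra of the matrices. Together with Theorem 2, this answers $\mathcal Q_1$.

**Corollary 1.** *For $m\ge2$ and $n\ge6$,*

$$m(m-1)\binom{\lfloor n/2\rfloor-1}{2}+m\;\le\;N(n,m)\;\le\;2m^2n^2+5mn+2m .$$

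*Thus $N(n,m)=\Theta(m^2n^2)$, with absolute constants.* ◇

We now turn to explicit signals. The next lemma removes the exponential functions from the problem.

**Lemma 5.** *A signal with no nilpotent $n$-witness is locally $n$-universal.* ◇

**Proof:** Suppose that $\sigma$ is not locally $n$-universal. By Lemma 3, it has a sequence of $n$-witnesses with $\max_s\|A_s\|\le\varepsilon_\nu<1$ and $\varepsilon_\nu\to0$. We normalize each witness and then pass to a limit.

First, take the quotient by the invariant subspace $\{x:yA_wx=0\text{ for all }w\}$. Conditions (a) and (b) are preserved, and each $A_w$ still has spectral radius at most $\varepsilon_\nu^{|w|}$. On the quotient,

$$|x|_*=\sup_w|yA_wx|$$

is finite and defines a norm. In this norm, $y$ and all $A_s$ have operator norm at most one. Rescale $b$ so that $|b|_*=1$. By John's ellipsoid theorem, we can choose coordinates in which $\|x\|\le|x|_*\le\sqrt n\,\|x\|$.

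All the data are now bounded. Along a subsequence, the mode and the dimension are constant and the data converge. The limit satisfies (a) by continuity. In the limit, $A_w$ has spectral radius zero for every nonempty $w$. By Lemma 2, the limit matrices are strictly upper triangular in a common basis, so their products of length $n$ vanish.

It remains to verify (b). For large $\nu$, all products of length $n$ have operator norm at most $1/2$ for $|\cdot|_*$, and so do all longer products. The supremum defining $|b|_*=1$ is therefore attained at a word of length less than $n$. Along a further subsequence this word $w$ is constant, and the limit satisfies $|yA_wb|=1$. The limit is thus a nilpotent $n$-witness. ∎

**Corollary 2.** *With $N$ as in Theorem 3, the round-robin signal with dwell times $t_j=\exp(2^{j/N})$, $j=1,\dots,N$, is locally $n$-universal.* ◇

**Proof:** For strictly upper triangular matrices, condition (a) is a system of polynomial equations with rational coefficients, and (b) involves only words of length less than $n$. By the Tarski–Seidenberg theorem, the set of dwell times that admit a nilpotent $n$-witness is semialgebraic over $\mathbb Q$. It is null by Theorem 3, so it lies in the zero set of a nonzero rational polynomial.

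The numbers $2^{j/N}$ are algebraic and linearly independent over $\mathbb Q$. By the Lindemann–Weierstrass theorem [17], the $t_j$ are algebraically independent, so they avoid that zero set. Now apply Lemma 5. ∎

This signal has the optimal order of switchings, but it cannot run on a clock. The following construction can.

---

**ALGORITHM 1**

**Input:** The number of modes $m$ and a bound $n$ on the number of states.

**Output:** A clocked signal $\sigma_p$.

**Step 1.** Choose a prime $p$ with $2m^2n^3<p<4m^2n^3$, which exists by Bertrand's postulate.

**Step 2.** For $j=1,\dots,p-1$, let $i_j\equiv j\pmod m$, and let $t_j\in\{1,\dots,p-1\}$ satisfy $jt_j\equiv1\pmod p$.

**Step 3.** Return $\sigma_p=((i_1,t_1),\dots,(i_{p-1},t_{p-1}))$.

---

We first analyze $\sigma_p$ in characteristic $p$, where its dwell times are values of the rational function $1/z$.

**Lemma 6.** *Let $\mathbb K$ be a field of characteristic $p$, with $p$ as in Algorithm 1. Let $E_1,\dots,E_m$ be upper triangular $d\times d$ matrices over $\mathbb K$ with unit diagonal, where $1\le d\le n$, and let $b$ be cyclic for them. Put*

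$$\Psi_j=E_{i_{p-1}}^{t_{p-1}}\cdots E_{i_{j+1}}^{t_{j+1}} .$$

*Then, for each mode $i$, the vectors $\Psi_jb$ with $i_j=i$ span $\mathbb K^d$.* ◇

**Proof:** *Step 1: a rational description of one round.* Put $F_s=E_{i-s}$ for $s=0,\dots,m-1$, and define

$$F_s^{\tau}=\sum_{l=0}^{n-1}\binom{\tau}{l}(F_s-I)^l .$$

Since $n<p$, this is a polynomial in $\tau$ over $\mathbb K$, of degree less than $n$. At positive integers it agrees with the usual power. Over the field $\mathbb K(z)$, set

$$G(z)=F_0^{1/z}F_1^{1/(z-1)}\cdots F_{m-1}^{1/(z-m+1)},$$

$$g_0(z)=b,\qquad g_{r+1}(z)=G(z)\,g_r(z-m).$$

Call an integer $j$ *admissible* if $j\equiv i\pmod m$ and $m(n-1)<j\le p-1$. By the choice of the dwell times,

$$\Psi_{j-rm}\,b=\Psi_j\,g_r(j)\qquad\text{for admissible $j$ and }0\le r\le n-1. \tag{5}$$

Let $Q(z)=\prod_{0\le s<m(n-1)}(z-s)^{n-1}$. For $r\le n-1$, the vector $g_r$ is a polynomial in the quantities $1/(z-s)$, $0\le s<m(n-1)$, of degree less than $n$ in each. Hence $Qg_r$ has polynomial entries of degree at most $mn^2$. Every minor formed from these columns and from constant columns has degree at most

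$$D=mn^3 .$$

*Step 2: $g_0,\dots,g_{d-1}$ are independent over $\mathbb K(z)$.* We use induction on $d$, with $n$ and $p$ fixed. For $d=1$ the claim holds because $b\ne0$.

Let $d\ge2$. The first basis vector $e_1$ is fixed by all $F_s$, and the image of $b$ in the quotient by $e_1$ is cyclic. By induction, $e_1,g_0,\dots,g_{d-2}$ form a basis of $\mathbb K(z)^d$. Let $\eta(z)$ be the unique row with

$$\eta\,e_1=1,\qquad \eta\,g_0=\dots=\eta\,g_{d-2}=0 .$$

By Cramer's rule, each entry of $\eta$ is a quotient of two polynomials of degree at most $D$.

Suppose, for a contradiction, that $\eta\,g_{d-1}=0$ as well. Then $\eta(z)G(z)$ takes the value one on $e_1$, and it annihilates $g_r(z-m)$ for $r\le d-2$. By uniqueness,

$$\eta(z)G(z)=\eta(z-m). \tag{6}$$

We prove by induction on $l$ that $\eta_1,\dots,\eta_l$ are constant and that the first $l$ entries of each row $\eta(F_s-I)$ vanish. This is clear for $l=1$.

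Assume it for $l-1$. The $l$-th entry $\gamma_s$ of $\eta(F_s-I)$ depends only on $\eta_1,\dots,\eta_{l-1}$, so it is constant. Multiplying $\eta(F_s-I)$ on the right by a strictly upper triangular matrix gives a row whose first $l$ entries vanish. Also, $G(z)$ equals $I+\sum_s(F_s-I)/(z-s)$ plus terms containing at least two factors of the form $F_s-I$. The $l$-th entry of (6) therefore reads

$$\eta_l(z-m)-\eta_l(z)=\sum_{s=0}^{m-1}\frac{\gamma_s}{z-s}. \tag{7}$$

Let $\rho(a)$ be the residue of $\eta_l$ at $a\in\mathbb F_p$. Taking residues in (7) gives $\rho(a-m)=\rho(a)$ for $a=m,\dots,p-1$. Thus $\rho$ is constant on each of the $m$ progressions of step $m$ in $\{0,\dots,p-1\}$. Each progression has at least $\lfloor p/m\rfloor>D$ elements, whereas $\eta_l$ has at most $D$ poles. Consequently, $\rho$ vanishes on all of $\mathbb F_p$. Taking residues at $z=s$ now gives $\gamma_s=\rho(s-m)-\rho(s)=0$.

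By (7), $\eta_l$ is invariant under $z\mapsto z-m$, and hence under all translations by $\mathbb F_p$. Choose $a\in\mathbb F_p$ that is not a pole. Then $\eta_l-\eta_l(a)$ has $p>D$ zeros, so it is identically zero. This completes the induction on $l$.

We have shown that $\eta$ is a nonzero constant row with $\eta F_s=\eta$ for all $s$ and $\eta b=0$. This contradicts the cyclicity of $b$. Hence $\eta\,g_{d-1}\ne0$, and the claim of Step 2 follows.

*Step 3: evaluation.* By Steps 1 and 2, $\det[Qg_0,\dots,Qg_{d-1}]$ is a nonzero polynomial of degree at most $D$. There are at least $2mn^3-n+1>D$ admissible integers. They are distinct modulo $p$, and none is a root of $Q$. At one of them, say $j$, the vectors $g_0(j),\dots,g_{d-1}(j)$ are independent. Since $\Psi_j$ is invertible, (5) proves the lemma. ∎

To return to real systems, we reduce the function $w\mapsto yA_wb$ modulo $p$, rather than the matrices. In this way, neither controllability nor the dimension bound is lost in the reduction.

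**Theorem 4.** *For all $n\ge1$ and $m\ge2$, the signal $\sigma_p$ of Algorithm 1 is locally $n$-universal. It has fewer than $4m^2n^3$ slots, and it lasts $p(p-1)/2<8m^4n^6$ clock ticks.* ◇

**Proof:** The dwell times are a permutation of $1,\dots,p-1$, which gives the size bounds. By Lemma 5, it suffices to rule out a nilpotent $n$-witness $(i,A_1,\dots,A_m,y,b)$.

Given one, put $X_s=e^{A_s}-I$ and $f(w)=yX_wb$. The function $f$ has rank at most $n$ and vanishes for $|w|\ge n$. It is not identically zero, by (b) and because $A_s=\log(I+X_s)$ is a polynomial in $X_s$.

By Chevalley's extension theorem [18], there is a valuation ring $\mathcal O$ of the field $\mathbb R$ whose maximal ideal contains $p$. Its residue field $\mathbb K$ has characteristic $p$. Among the finitely many nonzero values of $f$, one divides all the others in $\mathcal O$. After dividing $y$ by that value, $f$ takes values in $\mathcal O$ and has a nonzero reduction $\tilde f$ over $\mathbb K$.

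The Hankel minors of order $n+1$ of $f$ vanish, so those of $\tilde f$ vanish too. By Lemmas 1 and 2, we can write $\tilde f(w)=\tilde y\tilde X_w\tilde b$ in dimension at most $n$, with $\tilde X_s$ strictly upper triangular, $\tilde b$ cyclic and $\tilde y\ne0$. Put $E_s=I+\tilde X_s$. Then $\tilde b$ is also cyclic for the $E_s$.

Since the dwell times are integers, $\Phi_j$ is a product of factors $I+X_s$. Expanding it expresses $y\Phi_jb$ as an integer linear combination of values of $f$. The same combination of values of $\tilde f$ equals $\tilde y\Psi_j\tilde b$. Condition (a) thus gives $\tilde y\Psi_j\tilde b=0$ whenever $i_j=i$. By Lemma 6, $\tilde y=0$, which is a contradiction. ∎

In the structural setting, the restriction to small matrices disappears. This answers $\mathcal Q_2$.

**Corollary 3.** *Let $\sigma$ be locally $n$-universal, for instance $\sigma=\sigma_p$, and consider systems with at most $n$ states.*

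(i) *Each controllable system is controllable along $h\sigma$ for all $h>0$, except for a set that is finite in every bounded interval.*

(ii) *For every $h>0$, a pattern is structurally controllable if and only if almost all of its realizations are controllable along $h\sigma$.*

(iii) *For every $h>0$, requiring controllability along $h\sigma$ for almost all realizations changes neither the feasible set nor the solutions of $\mathcal P_1$.* ◇

**Proof:** The maximal minors of the matrix whose columns generate (2) are entire functions of $h$ and of the entries of the system matrices.

For a fixed controllable system, some minor is nonzero at a small $h>0$. It then has finitely many zeros in each bounded interval, which proves (i).

For (ii), take a controllable realization and multiply all its state matrices by a small positive number. This preserves the pattern and controllability, and makes the system controllable along $h\sigma$. Some minor is therefore a nonzero analytic function of the free parameters, and it vanishes only on a null set. The converse is immediate, and (iii) follows from (ii). ∎

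**Remark 1.** Adding slots before or after a signal preserves controllability along it. Hence, if any of the signals above is repeated periodically, its guarantee holds on every time window of two periods. By transposition, the time-reversed signals have the corresponding properties for observability. ◇

**Remark 2.** Theorem 2 concerns signals that serve all numerical plants, and its counterexample depends on the signal. We do not claim that lower bound for the weaker, almost-everywhere property in Corollary 3(ii). ◇

## V. Illustrative Example

Take three states and three modes, with

$$A_1=0,\qquad A_2=a\,e_2e_1^\top,\qquad A_3=c\,e_3e_1^\top,\qquad B_1=e_1,\qquad B_2=B_3=0 .$$

The system is controllable whenever $ac\ne0$. This input pattern has a single nonzero entry, so it solves $\mathcal P_1$.

Let $\beta_j$ and $\gamma_j$ be the total times spent in modes 2 and 3 after slot $j$. Then $\Phi_je_1=(1,a\beta_j,c\gamma_j)^\top$. For $ac\ne0$, the system is controllable along a signal if and only if the points $(\beta_j,\gamma_j)$ with $i_j=1$ are not collinear.

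With unit dwell times, the order $1,2,1,3,1$ gives the points $(1,1)$, $(0,1)$, $(0,0)$ and succeeds. Its rearrangement $1,2,3,1,1$ fails. The invariance under reordering noted in [1, Remark 2] is thus a property of the structural criterion, and does not carry over to a prescribed signal.

Next, consider round-robin switching with a fixed dwell time for each mode. Consecutive points differ by the same vector, so controllability fails for all $a$ and $c$, however many rounds are used. The dwell times must vary from round to round.

To see how modular inverses provide this variation, take $p=11$, which is far below the prime that Algorithm 1 needs to cover all plants. The first seven slots are

$$(1,1),\ (2,6),\ (3,4),\ (1,3),\ (2,9),\ (3,2),\ (1,8).$$

Along these slots, the points are $(15,6)$, $(9,2)$ and $(0,0)$. The corresponding determinant is $\pm24ac$, so the system is controllable for all $ac\ne0$.

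## VI. Conclusions and Further Research

A switching signal can be designed without any knowledge of the plant beyond its size. For $m\ge2$ and $n\ge6$, serving all controllable plants takes $\Theta(m^2n^2)$ switchings, and round-robin switching with almost any dwell times attains this order. An explicit clocked signal of polynomial length serves all controllable plants when the clock is fast enough. At any clock period, it realizes every solution of the structural minimum controllability problem for almost all parameter values.

Three questions remain. First, our explicit signals are only proved to be locally universal, and the compactness argument of Lemma 5 gives no value for the threshold $\varepsilon$. An explicit signal with the unrestricted guarantee of Theorem 3 is still missing. Second, Algorithm 1 uses a factor of order $n$ more switchings than the lower bound, and we do not know whether a clocked signal of polynomial length can close this gap. Third, it would be useful to bound the control energy along these signals in terms of the distance of the plant from uncontrollability.
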